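# Kronecker Products of Sufficiently Scattered Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sufficiently scattered condition (SSC) is the standard hypothesis under which a nonnegative latent factor can be recovered without anchor rows. To use it on an unfolding of a nonnegative Tucker model, one must know how scattered the factors need to be for their Kronecker product to satisfy the SSC. This article locates the threshold. For two factors with ranks $r_1\le r_2$ and scatter levels $p_1,p_2$, it is
$$\frac{p_1^2}{r_1-p_1^2}\cdot\frac{p_2^2}{r_2-p_2^2}=\frac{r_1r_2-1}{r_1-1}.$$
The formula is proved with relative error $O(1/r_1)$ for all parameters. It is proved exactly when one factor is only assumed to satisfy the SSC, and when both numbers $r_j-p_j^2$ exceed an absolute constant. For a common level and a large common rank the threshold is $p^2=r+1-\sqrt{r+1}$, whereas the earlier guarantee required $p^2<4$. For $k$ factors the threshold is found up to constants depending on $k$. We also show that minimum-volume factorization of the unfolding begins to fail at asymptotically the same two-factor threshold.

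## 1. Introduction

Many latent variable models in unsupervised learning are nonnegative matrix factorizations, and their parameters can be interpreted only if the factorization is identifiable [6]. The simplest condition for identifiability is separability, which asks for an anchor row for each latent component. The SSC [10] is much weaker. It asks that the rows of a factor be spread widely enough for their conical hull to contain the circular cone inscribed in the orthant. Under the SSC the factor is recovered by minimizing a volume [5, 11], and this is the basis of anchor-free topic modeling [9]. A level $p$ interpolates between separability, at $p=1$, and the SSC, at $p=\sqrt{r-1}$ for a factor of rank $r$ [3, 11, 13].

For multiway data the corresponding model is the nonnegative Tucker decomposition. Its unfoldings are matrix factorizations in which one factor is a Kronecker product. Saha, Barbarino and Gillis [13] develop identifiability theory for this model, and their procedures based on unfoldings need such a product to satisfy the SSC. They therefore ask when this follows from assumptions on the individual factors, and they give the sufficient condition
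$$\sum_{j=1}^2\sqrt{\frac{r_j-p_j^2}{p_j^2(r_j-1)}}\ \ge\ 1. \tag{1}$$
This is the best condition known to us. It forces $\min(p_1,p_2)\le2$ however large the ranks are, so one factor must be nearly separable. The recent scattering criterion of Wang and Yuan [14] concerns sums of rank-one tensors and does not address this question.

We show that far less scatter is needed. For equal ranks and levels, $p^2<(r+1)/2$ suffices at every rank. At large ranks $p^2<r+1-\sqrt{r+1}$ suffices, and this is optimal. Moreover, a factor with $p^2\le r^2/(2r-1)$ can be multiplied by any SSC matrix without losing the SSC, and this is optimal at every rank.

The rows of a Kronecker product generate a projective tensor product of cones. Unless one of the two cones is simplicial, the dual of that product contains matrices that are not sums of products of dual vectors [1]. Our task is to bound the norms of these matrices. When both levels equal $\sqrt{r_j-1}$ the cones are circular, and the task is a case of the separable ball problem from quantum information [7, 8]. The obstruction we use is familiar from that setting, so we claim no novelty for the mere existence of a failing pair. The main contribution is the converse at intermediate levels, where each cone is the intersection of a circular cone with an orthant.

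Sections 2 and 3 fix notation and pass to the dual cone. Section 4 gives the obstruction, and Section 5 gives the geometric lemma behind the two-factor converse. That converse is proved in Sections 6 and 7. Section 8 treats any number of factors, and Section 9 treats minimum-volume recovery. Section 10 states what is left open.

## 2. Notation

The all-ones vector is $\mathbf 1$, and $e_i$ is a standard basis vector. Euclidean and Frobenius norms are both written $\|\cdot\|$. The dual of a cone $\mathcal K$ is $\mathcal K^*$, and $\mathcal K(U)$ is the cone generated by the rows of $U$. A tensor $V$ is identified with the multilinear form $V(x_1,\dots,x_k)$. Its *mass* is the sum of its entries. Singular values and eigenvalues are listed in decreasing order and continued by zeros.

Factor $j$ has rank $r_j\ge3$ and level $p_j\in[1,\sqrt{r_j-1}]$. We set
$$m_j=r_j-1,\qquad q_j=\sqrt{r_j-p_j^2},\qquad \kappa_j=p_j^2/q_j^2,\qquad t_j=r_j/\kappa_j .$$
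Thus $q_j\ge1$, $\kappa_j\le m_j$, $r_j/q_j^2=1+\kappa_j$, and $1/q_j^2=1/t_j+1/r_j$. Subscripts are dropped for a single factor. For two factors we also set
$$m=\min(m_1,m_2),\qquad \kappa^*=\frac{r_1r_2-1}{m},\qquad \rho=\frac{m}{t_1t_2}=\Big(1-\frac1{r_1r_2}\Big)\frac{\kappa_1\kappa_2}{\kappa^*}.$$

## 3. Preliminaries on Scattered Matrices and Product Cones

Define $\mathcal L_p=\{x\in\mathbb R^r:\mathbf 1^\top x\ge p\|x\|\}$ and $\mathcal C_p=\mathcal L_p\cap\mathbb R^r_+$. The circular cones $\mathcal L_p$ and $\mathcal L_q$ are dual to each other, so
$$\mathcal C_p^*=\mathbb R_+^r+\mathcal L_q\subseteq\mathcal L_1. \tag{2}$$

**Definition 1 (Scattered matrices).** A matrix $U\in\mathbb R_+^{n\times r}$ satisfies the *SSC* if every $z\in\mathcal K(U)^*$ has $\|z\|\le\mathbf 1^\top z$, with equality only for nonnegative multiples of the $e_i$. It is *$p$-scattered* if in addition $\mathcal C_p\subseteq\mathcal K(U)$.

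At $p=\sqrt{r-1}$ the inclusion adds nothing to the SSC. For $p<\sqrt{r-1}$ the inclusion implies the SSC, by (2) and the triangle inequality. Conversely, every SSC matrix is $p$-scattered for some $p<\sqrt{r-1}$. Indeed, $\mathcal K(U)^*$ has finitely many generators, and those that are not multiples of an $e_i$ lie in a common $\mathcal L_q$ with $q>1$.

**Definition 2 (Witnesses).** A *witness* is a tensor $V$ with $V(x_1,\dots,x_k)\ge0$ for all $x_j\in\mathcal C_{p_j}$. A *unit witness* is one of mass one. The parameters $(r_j,p_j)_{j\le k}$ are *good* if every unit witness has norm at most one, with equality only for tensors of rank one.

Lowering a level shrinks the set of witnesses, so it preserves goodness.

**Lemma 1.**

(a) If the parameters are good and each $U_j$ is $p_j$-scattered, then $U_1\otimes\cdots\otimes U_k$ satisfies the SSC.

(b) If $1\le p'<p$, there is a $p$-scattered matrix $U$ with unit column sums and $\mathcal K(U)\subseteq\mathcal C_{p'}$.

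*Proof.* (a) Every element of $\mathcal K(U_1\otimes\cdots\otimes U_k)^*$ is a witness. A nonzero witness has positive mass, because $\mathbf 1$ is interior to each $\mathcal C_{p_j}$. It remains to consider an element of mass one and norm one. It has rank one, so it is the product of its marginals. The $j$th marginal lies in $\mathcal K(U_j)^*$ and has mass one, hence norm at most one. All these norms must then equal one, so each marginal is a standard basis vector.

(b) Take $p'<p''<p$. The sections of $\mathcal L_{p''}$ and $\mathcal L_{p'}$ by the hyperplane $\mathbf 1^\top x=1$ are concentric balls of different radii. Choose a polytope between them. Intersect it with the simplex and with its images under all coordinate permutations, and use the resulting vertices as rows. The column sums agree by symmetry and can be scaled to one. ∎

For $\xi\perp\mathbf 1$, the vector $\mathbf 1+\xi$ lies in $\mathcal C_p$ exactly when $\min_i\xi_i\ge-1$ and $\|\xi\|^2\le t$. We will mostly use the symmetric sets
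$$B_j=\{\xi\in\mathbb R^{r_j}:\ \xi\perp\mathbf 1,\ \|\xi\|_\infty\le1,\ \|\xi\|^2\le t_j\}.$$

A matrix of mass one has a unique decomposition
$$V=\frac{\mathbf 1\mathbf 1^\top}{r_1r_2}+\frac{a\mathbf 1^\top}{r_2}+\frac{\mathbf 1b^\top}{r_1}+W,$$
where $a,b\perp\mathbf 1$ and $W$ has zero row and column sums. In particular $\operatorname{rank}W\le m$. For $\xi,\zeta\perp\mathbf 1$,
$$(\mathbf 1+\xi)^\top V(\mathbf 1+\zeta)=1+a^\top\xi+b^\top\zeta+\xi^\top W\zeta, \tag{3}$$
$$\|V\|^2=\frac1{r_1r_2}+\frac{\|a\|^2}{r_2}+\frac{\|b\|^2}{r_1}+\|W\|^2. \tag{4}$$
If $V$ is a unit witness, its marginals lie in $\mathcal L_1$, so $\|a\|^2\le m_1/r_1$ and $\|b\|^2\le m_2/r_2$. Averaging (3) at $(\xi,-\zeta)$ and $(-\xi,\zeta)$ also gives
$$\xi^\top W\zeta\le1\qquad(\xi\in B_1,\ \zeta\in B_2). \tag{5}$$

## 4. An Obstruction for Two Factors

**Theorem 1.** If $\kappa_1\kappa_2>\kappa^*$, there are $p_j$-scattered matrices $U_j$ such that $U_1\otimes U_2$ violates the SSC.

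*Proof.* Let $W$ have zero row and column sums and operator norm at most $(t_1t_2)^{-1/2}$. By (3),
$$V=\mathbf 1\mathbf 1^\top/(r_1r_2)+W \tag{6}$$
is a unit witness. If $W$ has $m$ singular values equal to $(t_1t_2)^{-1/2}$, then $\|V\|^2=1/(r_1r_2)+\rho>1$.

Since $\kappa^*>\max(r_1,r_2)$, both $\kappa_j$ exceed one, and so do both $p_j$. The construction therefore also works at slightly smaller levels $p'_j$. For the matrices of Lemma 1(b), that witness lies in $\mathcal K(U_1\otimes U_2)^*$. ∎

The witness (6) makes no use of the nonnegativity of the rows. Other witnesses do, and the matrices $e_ie_j^\top$ among them have norm exactly one. A converse therefore cannot afford to lose any constant factor in the norm.

## 5. Quadratic Forms on Sections of the Cube

Ball and Prodromou [2] showed that on any central section of the cube $[-1,1]^n$, a positive semidefinite form attains a value at least equal to its trace. We need a version with a Euclidean constraint and additional inequalities. The proof moves within the tight constraints, in the manner of Beck and Fiala [4].

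**Lemma 2.** Let $P\ni0$ be a subset of a Euclidean space $E$ defined by finitely many linear inequalities. Let $Q$ be a positive semidefinite form on $E$ with eigenvalues $\lambda_i$, and let $R>0$. Suppose that every $z\in P$ with $\|z\|^2<R$ makes at most $\nu(\|z\|^2)$ inequalities tight, where $\nu$ is nondecreasing and integer-valued. Then some $z\in P$ with $\|z\|^2\le R$ satisfies
$$Q(z)\ge\int_0^R\lambda_{1+\nu(s)}\,ds.$$

*Proof.* Put $\Phi(s)=\int_0^s\lambda_{1+\nu(u)}\,du$ and $\Psi(z)=Q(z)-\Phi(\|z\|^2)$. Among the maximizers of $\Psi$ on $P\cap\{\|z\|^2\le R\}$, take one of largest norm, and set $s=\|z\|^2$. We have $\Psi(z)\ge\Psi(0)=0$. If $s=R$ or $\nu(s)\ge\dim E$, then $\Phi(s)=\Phi(R)$ and we are done.

Otherwise let $i=1+\nu(s)$. The span of the first $i$ eigenvectors contains a unit vector $h$ orthogonal to the normals of all tight inequalities. Both points $z\pm\varepsilon h$ are feasible for small $\varepsilon>0$. The integrand is nonincreasing, so $\Phi(s')\le\Phi(s)+\lambda_i(s'-s)$ for all $s'$. Hence
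$$\tfrac12\Psi(z+\varepsilon h)+\tfrac12\Psi(z-\varepsilon h)\ge\Psi(z)+\varepsilon^2(Q(h)-\lambda_i)\ge\Psi(z).$$
Both points are maximizers and one has larger norm than $z$, a contradiction. ∎

For a section of the cube one may take $\nu(s)=\lfloor s\rfloor$, since each tight coordinate contributes one to the squared norm.

## 6. The Threshold When One Factor Only Satisfies the SSC

The next theorem matches Theorem 1 at all ranks.

**Theorem 2.** If $\min(q_1,q_2)=1$ and $\kappa_1\kappa_2<\kappa^*$, the parameters are good.

*Proof.* By symmetry assume $q_2=1$, so that $\kappa_2=m_2$. Let $V$ be a unit witness. With $\gamma_j=\sqrt{m_j/r_j}$, define
$$\tilde a=a/\gamma_1,\quad \tilde b=b/\gamma_2,\quad M=W/(\gamma_1\gamma_2),\quad \alpha=1-\|\tilde a\|^2,\quad\beta=1-\|\tilde b\|^2 .$$
Then $\alpha,\beta\ge0$, and (4) becomes
$$r_1r_2(\|V\|^2-1)=m_1m_2\Big(\|M\|^2-1-\frac\alpha{m_2}-\frac\beta{m_1}\Big). \tag{7}$$

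Let $Q$ be a positive semidefinite form on $\mathbf 1^\perp$ of rank at most $m$, with $Q\le1$ on $\gamma_1B_1$. Lemma 2 gives $\gamma_1^2\min(1,t_1/m)\operatorname{tr}Q\le1$. That is,
$$\operatorname{tr}Q\le\Gamma:=\max(r_1,m\kappa_1)/m_1. \tag{8}$$
The hypothesis implies $1<\Gamma<1+1/m_1+1/m_2\le2$.

We now construct such forms. Write $\tilde b=sw$ with $s\ge0$ and $w\perp\mathbf 1$ a unit vector. Put $u=Mw$ and $M_\perp=M-uw^\top$. Each set $\gamma_jB_j$ contains the unit ball of $\mathbf 1^\perp$. Thus (3) gives $\|\tilde b+M^\top\xi\|\le1+\tilde a^\top\xi$ for $\xi\in\gamma_1B_1$. Separating the component along $w$, we obtain
$$\|M_\perp^\top\xi\|^2\le\big(1+s+(\tilde a+u)^\top\xi\big)\big(1-s+(\tilde a-u)^\top\xi\big), \tag{9}$$
where both factors are nonnegative. If $s=1$, this forces $u=\tilde a$ and $M_\perp=0$. Then $W=ab^\top$, so $V$ is the product of its marginals. It has rank one and norm at most one.

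Suppose now that $s<1$, so $\beta>0$. Put $f=(\tilde a+u)/(1+s)$ and $g=(\tilde a-u)/(1-s)$. For $\xi\in\gamma_1B_1$, the numbers $F=f^\top\xi$ and $G=g^\top\xi$ lie in $[-1,1]$. In particular $\theta:=\max(\|f\|,\|g\|)\le1$. Using (9) at both $\xi$ and $-\xi$ gives
$$\|M_\perp^\top\xi\|^2/\beta\le1+FG-|F+G|\le1+FG-F(F+G)=1-F^2.$$
The same bound holds with $G$ in place of $F$. The form $(f^\top\xi)^2+\|M_\perp^\top\xi\|^2/\beta$ has rank at most $m$, because $\operatorname{rank}M_\perp\le m_2-1$. Applying (8) to it, and to its counterpart with $g$, yields
$$\|M\|^2=\|u\|^2+\|M_\perp\|^2\le\|u\|^2+\beta(\Gamma-\theta^2). \tag{10}$$

Let $\pi=(1+s)/2$. Then $\tilde a=\pi f+(1-\pi)g$, $u=\pi f-(1-\pi)g$, and $\beta=4\pi(1-\pi)$. Since $\|u\|\le\theta$, inequality (10) gives $\|M\|^2\le1+(\Gamma-1)\beta$. Since $\Gamma\le2$, we also have
$$\begin{aligned}\|u\|^2+(\Gamma-1)\|\tilde a\|^2&=\Gamma\big(\pi^2\|f\|^2+(1-\pi)^2\|g\|^2\big)-\tfrac12(2-\Gamma)\beta f^\top g\\&\le\theta^2\big(\Gamma(1-\beta)+\beta\big).\end{aligned}$$
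With (10), this gives $\|M\|^2+(\Gamma-1)\|\tilde a\|^2\le\Gamma$. Combining the two estimates,
$$\|M\|^2\le1+(\Gamma-1)\min(\alpha,\beta)<1+\frac\alpha{m_2}+\frac\beta{m_1}.$$
By (7), $\|V\|<1$. ∎

**Corollary 1.** Two-factor parameters with $\max(t_1,t_2)\ge m$ are good. In particular, if $U$ is $p$-scattered with $p^2\le r^2/(2r-1)$, then $U\otimes U'$ satisfies the SSC for every SSC matrix $U'$. This fails for every larger $p$.

*Proof.* Suppose $t_1\ge m$. Raise $p_2$ until $q_2=1$. Then $\kappa_1\kappa_2\le r_1m_2/m<\kappa^*$, and Theorem 2 applies. The bound on $p$ is equivalent to $t\ge r-1$, and also to $\kappa\le r/(r-1)$. If it is violated, then $\kappa(r_2-1)>(rr_2-1)/(r-1)$ for large $r_2$, and Theorem 1 applies. ∎

**Corollary 2.** For ranks $r_1,r_2\ge3$, every Kronecker product of SSC matrices of these ranks satisfies the SSC if and only if $r_1=r_2=3$.

*Proof.* We have $m_1m_2>\kappa^*$ unless $m_1=m_2=2$, in which case the two sides are equal. In that case use Theorem 2 and the fact that an SSC matrix is $p$-scattered for some $p<\sqrt{r-1}$. ∎

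## 7. The Threshold for Two General Factors

When both $q_j$ exceed one, the leading singular values of $W$ and the remaining ones are treated separately. The leading ones can be large only if $V$ has a heavy column. The remaining ones contribute no more than they do in (6).

**Lemma 3.** Let $V$ be a unit witness whose largest column sum is $h$. Let $\sigma_i$ be the singular values of $W$, and let $n\ge\max(t_2,\operatorname{rank}W)$. Then $\sigma_1\le\sqrt h+3/q_2$ and
$$\|V\|^2\le\frac54h+\frac n{t_1t_2}+\frac{45}{q_2^2}+\frac1{r_1}+\frac1{r_2}.$$

*Proof.* Let $c=V^\top\mathbf 1$ and $d=\lfloor t_1\rfloor\ge1$. By (2), $c=y+l$ with $y\ge0$ and $l\in\mathcal L_{q_2}$. Hence $\|c\|^2=c^\top y+c^\top l\le h+\|c\|/q_2$, which gives $\|c\|\le\sqrt h+1/q_2$.

For $\xi\in B_1$, decompose $c\pm V^\top\xi=y_\pm+l_\pm$ in the same way. The two vectors have total mass two, so $\|l_+\|+\|l_-\|\le2/q_2$. Nonnegativity gives $\|y_+-y_-\|\le\|y_++y_-\|\le2\|c\|+2/q_2$. Therefore $\|W^\top\xi\|\le\|V^\top\xi\|\le\|c\|+2/q_2$. Lemma 2 with $R=d$ now shows
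$$\sum_{i\le d}\sigma_i^2\le(\sqrt h+3/q_2)^2\le\tfrac54h+45/q_2^2.$$

For the remaining singular values, let
$$P=\{\zeta\perp\mathbf 1:\ \|\zeta\|_\infty\le1,\ \|t_1W\zeta\|_\infty\le1\}.$$
Take $\zeta\in P$ with $\|\zeta\|^2\le t_2$, and put $\xi=t_1W\zeta$. Then $\|\xi\|^2\le t_1$, since otherwise $\sqrt{t_1}\,\xi/\|\xi\|$ would lie in $B_1$ and violate (5). Consequently $\|W\zeta\|^2\le1/t_1$, and at most $d+\lfloor\|\zeta\|^2\rfloor$ inequalities are tight at $\zeta$. Lemma 2 gives
$$\int_0^{t_2}\sigma^2_{1+d+\lfloor s\rfloor}\,ds\le\frac1{t_1}.$$
The integrand is nonincreasing and vanishes for $s\ge n$. Hence $\sum_{i>d}\sigma_i^2\le n/(t_1t_2)$. Finally, the first three terms in (4) sum to at most $1/r_1+1/r_2$. ∎

The numerical constants in the next theorem have not been optimized.

**Theorem 3.** Suppose that $\kappa_1\kappa_2<\kappa^*$. The parameters are good if either

(i) $\min(q_1,q_2)\ge300$, or

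(ii) $\kappa_1\kappa_2\le(1-10^8/m)\kappa^*$.

*Proof.* Label the factors so that $t_1\le t_2$. By Corollary 1 we may assume $t_2<m$. Then $\varepsilon=1/q_2^2$ satisfies $1/m\le\varepsilon\le2/t_2$. The hypothesis gives $\rho<1-1/(r_1r_2)$.

If $t_1<300^2$, then (i) fails, so (ii) holds. In that case $m>10^8$ and $t_2\ge m/t_1$, which gives
$$\varepsilon\le2\cdot300^2/m\quad\text{and}\quad\rho+60\varepsilon<1. \tag{11}$$
Whether or not $t_1<300^2$, we have $q_2^2\ge257$.

Let $V$ be a unit witness, and let $v$ be a column with the largest sum $h\in(0,1]$. Deleting this column leaves a matrix $V'$ of mass $1-h$. Appending a zero to a vector preserves membership in $\mathcal C_{p_2}$. Thus $V'$ is a witness for the same levels and the ranks $(r_1,r_2-1)$. If $h=1$, then $V'=0$, and $V$ has rank one and norm at most one. Assume from now on that $h<1$ and, for a contradiction, that $\|V\|\ge1$.

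*Removing the heaviest column.* The parameters of the second factor of $V'$ are
$$q'=\sqrt{q_2^2-1}\ge16,\qquad t'=t_2(1-1/r_2)(1-\varepsilon)\ge t_2(1-\varepsilon)^2.$$
Apply Lemma 3 to $V'/(1-h)$ with $n=m$. We have $m/(t_1t')\le\rho+3\varepsilon$, $45/q'^2\le46\varepsilon$ and $1/r_1+1/(r_2-1)\le2\varepsilon$. Therefore
$$\|V'\|^2\le\tfrac54h(1-h)+(\rho+51\varepsilon)(1-h)^2.$$

The vector with entry $q'$ at the deleted index and ones elsewhere lies in $\mathcal C_{p_2}$, because $p_2^2(m_2+q'^2)=m_2^2-q'^4\le(m_2+q')^2$. Hence both $v+V'\mathbf 1/q'$ and $V'\mathbf 1$ lie in $\mathcal L_1$. The triangle inequality gives $\|v\|\le h+2(1-h)/q'$. Adding $\|v\|^2$ and $\|V'\|^2$, we obtain
$$\|V\|^2\le1-\tfrac12h(1-h)+(\rho-1+60\varepsilon)(1-h)^2. \tag{12}$$
If $t_1<300^2$, then (11) and (12) contradict $\|V\|\ge1$. So $t_1\ge300^2$. Now (12) forces $h\le120\varepsilon$, and Lemma 3 applied to $V$ gives
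$$\sigma_1\le14\sqrt\varepsilon\le20/\sqrt{t_2}. \tag{13}$$

*Comparison with a flat spectrum.* Let $W=F\Sigma G^\top$ be a singular value decomposition with $\Sigma$ positive definite. Set $\bar\sigma=(t_1t_2)^{-1/2}$ and $K=\lceil5t_2\rceil+1\le7t_2$. Consider
$$\xi=\sqrt{t_1}\,Fz,\qquad\zeta=\sqrt{t_2}\,Gz,$$
subject to $\|\xi\|_\infty\le1$ and $\|\zeta\|_\infty\le1$. At most $\lfloor K\|z\|^2\rfloor$ of these constraints are tight. Lemma 2 with $Q(z)=z^\top\Sigma z$ and $R=1$, together with (5), gives $K^{-1}\sum_{i\le K}\sigma_i\le\bar\sigma$.

Write $\sigma_K=(1-\delta)\bar\sigma$ with $\delta\in[0,1]$. Then $\sum_{i\le K}(\sigma_i-\sigma_K)\le K\delta\bar\sigma$. By (13),
$$\|W\|^2\le m\sigma_K^2+2\sigma_1K\delta\bar\sigma\le(1-\delta)\rho+280\,\delta/\sqrt{t_1}. \tag{14}$$

*Bounding the marginals.* We claim that $\|a\|^2\le4\delta$. This is clear if $\delta=1$, so suppose $\sigma_K>0$. Restrict $z$ to its first $K$ coordinates and impose $a^\top Fz=0$. The resulting space has dimension at least $K-1$, and on it $Q(z)\ge\sigma_K\|z\|^2$. This time put
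$$\xi=\sqrt{t_1-\|a\|^2/4}\;Fz,\qquad\zeta=\sqrt{t_2}\,Gz,$$
subject to $\|\xi\|_\infty\le1/2$ and $\|\zeta\|_\infty\le1$. When $\|z\|<1$, fewer than $4t_1+t_2\le K-1$ constraints are tight. Lemma 2 with $\nu\equiv K-2$ supplies a feasible $z$ with $\|z\|\le1$ and
$$\xi^\top W\zeta\ge(1-\delta)\sqrt{1-\|a\|^2/(4t_1)}\ge1-\delta-\|a\|^2/4.$$
Since $\xi\perp a$ and $\|a\|\le1$, both vectors $\mathbf 1-a/2\pm\xi$ lie in $\mathcal C_{p_1}$. Pair them with $\mathbf 1\mp\zeta$ and average (3). This gives $\xi^\top W\zeta\le1-\|a\|^2/2$, which proves the claim. The same argument gives $\|b\|^2\le4\delta$, since $t_1+4t_2\le K-1$.

Insert these bounds and (14) into (4). As $r_1,r_2>t_1\ge300^2$,
$$\|V\|^2\le\frac1{r_1r_2}+(1-\delta)\rho+\frac{288\,\delta}{\sqrt{t_1}}\le\frac1{r_1r_2}+\max(\rho,0.96)<1.$$
This is the required contradiction. ∎

**Corollary 3.** Let both factors have rank $r$ and be $p$-scattered. Their Kronecker product satisfies the SSC if $p^2<(r+1)/2$. For all sufficiently large $r$, it does so if $p^2<r+1-\sqrt{r+1}$. For every $r$, it can fail if $p^2>r+1-\sqrt{r+1}$.

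*Proof.* Here $\kappa^*=r+1$. The first condition says $\kappa(r-1)<r+1$, so Theorem 2 applies. The second says $\kappa^2<r+1$. It also implies $q^2>\sqrt{r+1}-1$, so Theorem 3(i) applies for large $r$. The last statement is Theorem 1. ∎

## 8. Products of Any Number of Factors

Unfoldings of higher-order tensors involve longer Kronecker products. Order the factors so that $r_1\le\dots\le r_k$, and define
$$\Lambda=\max_{2\le j\le k}\ \frac1{r_j}\prod_{i\le j}(1+\kappa_i).$$
This quantity determines the threshold up to constants. Sufficiency rests on the following inequality for multilinear maps.

**Lemma 4.** Let $T:\mathbb R^{r_1}\times\dots\times\mathbb R^{r_n}\to\mathbb R^{r_0}$ be multilinear, with $r_0\ge1$. Suppose that $\|T(\xi_1,\dots,\xi_n)\|\le1$ whenever $\|\xi_j\|_\infty\le1$ and $\|\xi_j\|\le q_j$ for all $j$. Suppose also that
$$q_j^2\ge(n+2)12^n\,r_0\prod_{1\le i<j}\frac{r_i}{q_i^2}\qquad(1\le j\le n).$$
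Then the Frobenius norm of $T$ is at most one. If it equals one, then in each mode $j\ge1$ at most $q_j^2/2$ slices of $T$ are nonzero.

*Proof.* Put $s_j=\lfloor q_j^2/2\rfloor\ge q_j^2/4$ and $T^{(n)}=T$. For $j=n,\dots,1$, let $H_j$ index the $s_j$ mode-$j$ slices of $T^{(j)}$ of largest norm. Obtain $T^{(j-1)}$ by setting the other mode-$j$ slices to zero, and let $\Delta_j=\|T^{(j)}-T^{(j-1)}\|$. Then $\|T\|^2=\|T^{(0)}\|^2+\sum_j\Delta_j^2$. Both conclusions follow by averaging over $j$ the inequality
$$\|T^{(0)}\|^2+(n+1)\Delta_j^2\le1, \tag{15}$$
which we now prove.

Fix $j$, and let $v_l$ be the norm of the $l$th mode-$j$ slice of $T^{(j)}$. For $i\ge1$ with $i\ne j$, let $\xi_i$ have independent uniform signs, with magnitudes $1$ on $H_i$ and $\sqrt{s_i/r_i}$ elsewhere. Then $\|\xi_i\|^2\le2s_i\le q_i^2$. Let $w_l\in\mathbb R^{r_0}$ be the value of $T$ on these vectors, with $e_l$ in position $j$. Let $\xi_0$ be an independent uniform element of $\{\pm r_0^{-1/2}\}^{r_0}$.

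The variable $X=\xi_0^\top w_l$ is multilinear in $n$ independent sign vectors. The multiple Khinchin inequality $\mathbb E|X|\ge3^{-n/2}(\mathbb EX^2)^{1/2}$ therefore gives
$$\mathbb E|\xi_0^\top w_l|\ge\sqrt\gamma\,v_l,\qquad\text{where }\ \gamma=\frac{3^{-n}}{r_0}\prod_{1\le i<j}\frac{s_i}{r_i}.$$
By hypothesis, $\gamma s_j\ge n+2$.

Take deterministic numbers $c_l\in[0,1]$ with $\sum_{l\notin H_j}c_l^2\le s_j$, and set $\bar\xi_l=c_l\operatorname{sign}(\xi_0^\top w_l)$, where $\operatorname{sign}0=1$. Form $\xi_j$ from $\bar\xi$ by rounding each coordinate in $H_j$ to $\pm1$, independently and without bias. Then $\|\xi_j\|_\infty\le1$ and $\|\xi_j\|\le q_j$, so
$$\begin{aligned}1&\ge\mathbb E\Big\|\sum_l\bar\xi_lw_l\Big\|^2+\sum_{l\in H_j}(1-c_l^2)\,\mathbb E\|w_l\|^2\\&\ge\gamma\Big(\sum_lc_lv_l\Big)^2+\|T^{(0)}\|^2-\sum_{l\in H_j}c_l^2v_l^2.\end{aligned}$$
For the first term we projected onto $\xi_0$ and used Jensen's inequality. For the second, $\mathbb E\|w_l\|^2$ is at least the squared norm of the $l$th slice of $T^{(0)}$, and that squared norm is at most $v_l^2$.

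It remains to choose $c$. Let $\theta=\min_{l\in H_j}v_l$.

- If $\Delta_j=0$, take $c=0$.
- If $0<\Delta_j^2\le s_j\theta^2$, take $c_l=\theta/v_l$ on $H_j$ and zero elsewhere. The gain over $\|T^{(0)}\|^2$ is $(\gamma s_j-1)s_j\theta^2$.
- If $\Delta_j^2>s_j\theta^2$, take $c_l=\sqrt{s_j}\,v_l/\Delta_j$ off $H_j$ and zero on $H_j$. The gain is $\gamma s_j\Delta_j^2$.

Each case gives (15). ∎

**Theorem 4.** Let $D=(k+2)12^k$. If $\Lambda\le D^{-2}$, the parameters are good. If $\Lambda>8k3^k\log(5k)$, there are $p_j$-scattered matrices whose Kronecker product violates the SSC.

*Proof.* Let $V$ be a unit witness. If $\|\xi_j\|_\infty\le1$ and $\|\xi_j\|\le q_j$, then $\mathbf 1\pm\xi_j$ is nonnegative and lies in $\mathcal L_{q_j}^*=\mathcal L_{p_j}$. With independent uniform signs $\eta_j$,
$$|V(\xi_1,\dots,\xi_k)|=\big|\mathbb E\,\eta_1\cdots\eta_kV(\mathbf 1+\eta_1\xi_1,\dots,\mathbf 1+\eta_k\xi_k)\big|\le1,$$
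because the values of $V$ being averaged are nonnegative and have mean one.

The assumption $\Lambda\le D^{-2}$ says that $q_j^2\ge D^2\prod_{i<j}r_i/q_i^2$ for $j\ge2$. If $q_1^2\ge D$, apply Lemma 4 with $r_0=1$ and $n=k$. If $q_1^2<D$, apply it with the first mode as the output space and $n=k-1$. This is permitted because every unit vector is an admissible $\xi_1$. In both cases $\|V\|\le1$.

Suppose $\|V\|=1$. In each mode $j\ge2$, the tensor is then supported on a set $H_j$ of at most $q_j^2/2$ indices. For $l\in H_j$, the vector that is zero on $H_j\setminus\{l\}$ and one elsewhere lies in $\mathcal C_{p_j}$, and it agrees with $e_l$ on $H_j$. Hence every first-mode fibre of $V$ lies in $\mathcal C_{p_1}^*\subseteq\mathcal L_1$. The fibre norms sum to at most one and their squares sum to one. Only one fibre is nonzero, so $V$ has rank one.

For the converse, let $S$ be a nonempty set of $n$ modes with $\kappa_i>1$, and let $R=\max_{i\in S}r_i$. Let $T\in\bigotimes_{i\in S}\mathbf 1^\perp$ have independent uniform signs as its coordinates in a product orthonormal basis. Each unit sphere has a $1/(2n)$-net of size at most $(5n)^{m_i}$. The maximum $L$ of $|T|$ over unit vectors is at most twice its maximum over the nets. The sub-Gaussian maximal inequality therefore gives a realization with $L^2\le8nR\log(5n)$.

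Add $T/(L\prod_{i\in S}\sqrt{t_i})$ to the constant tensor of mass one, and take the tensor product with $e_1$ in each remaining mode. The result is a unit witness. Its norm exceeds one if
$$\prod_{i\in S}\kappa_i(1-1/r_i)>8nR\log(5n). \tag{16}$$
This strict inequality survives a small decrease of the levels in $S$. Lemma 1(b), with identity matrices in the remaining modes, then gives a counterexample.

Finally, let $j$ attain $\Lambda$ and take $S=\{i\le j:\kappa_i>1\}$. This set is nonempty because $\Lambda>2^k$. The left side of (16) is at least $3^{-k}\Lambda r_j$, so (16) holds. ∎

For fixed $k$ and equal ranks and levels, the threshold is thus $r-p^2\asymp r^{1-1/k}$. When $k$ is unrestricted, the answer is again exact.

**Corollary 4.** All Kronecker powers of all $p$-scattered matrices of rank $r$ satisfy the SSC if and only if $p^2\le r^2/(2r-1)$.

*Proof.* Sufficiency follows from Corollary 1 by induction. For larger $p$ we have $\kappa(1-1/r)>1$, so (16) holds for large $n$. The same matrix from Lemma 1(b) can be used in every mode. ∎

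## 9. Application to Minimum-Volume Factorization

The SSC is only a sufficient condition for recovery, so it is natural to ask whether anything is lost when it fails. Let $U_1,U_2$ be SSC matrices with unit column sums, and put $H=U_1\otimes U_2$. Suppose that $X=HG$ is observed, where $G$ has full row rank $r_1r_2$. An unfolding of a Tucker model has this form under the corresponding rank assumption. The minimum-volume problem of [5] is
$$\min\ \det(\tilde G\tilde G^\top)\quad\text{subject to}\quad X=\tilde H\tilde G,\quad\tilde H\ge0,\quad\tilde H^\top\mathbf 1=\mathbf 1, \tag{17}$$
where $\tilde H$ has $r_1r_2$ columns. No Kronecker structure is imposed on $\tilde H$.

**Theorem 5.** Fix $\eta\in(0,1)$, and let $r_2\ge r_1$ with $r_1$ sufficiently large.

(a) If $\kappa_1\kappa_2\le(1-\eta)r_2$, then for all $p_j$-scattered $U_j$ the pair $(H,G)$ is the unique solution of (17), up to permutation.

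(b) If $\kappa_1\kappa_2\ge(1+\eta)r_2$, there are $p_j$-scattered $U_j$ such that $(H,G)$ is not a solution for any $G$.

*Proof.* The feasible pairs are $(HA,A^{-1}G)$, where $A$ is invertible and its columns are elements of $\mathcal K(H)^*$ of mass one. The objective equals $\det(GG^\top)/(\det A)^2$.

(a) Since $\kappa^*>r_2$, Theorem 3(ii) shows that $H$ satisfies the SSC. As in [5], Hadamard's inequality then gives $|\det A|\le1$, with equality only for permutation matrices.

(b) By Lemma 1(b) and a small decrease of the levels, it suffices to find $r_1r_2$ unit witnesses whose determinant exceeds one in absolute value.

We first choose a matrix $S\in[-1,1]^{m_1\times m_1}$ with $|\det S|^{2/m_1}=(1-o(1))m_1$. Paley's construction [12] gives a Hadamard matrix of order $\ell+1$ for every prime $\ell\equiv3\pmod4$. By the prime number theorem for progressions, there is one of order $h\le m_1$ with $h=(1-o(1))m_1$. A random sign matrix of order $n=m_1-h$ has mean squared determinant $n!$. A direct sum therefore achieves $(\det S)^2\ge h^hn!$, which is enough.

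Let $(f_i)$ and $(g_l)$ be orthonormal bases of the two spaces $\mathbf 1^\perp$, with $l$ read modulo $m_2$. Use the $m_1m_2$ witnesses (6) given by
$$W_{\alpha\beta}=(t_1t_2)^{-1/2}\sum_{i=1}^{m_1}S_{\alpha i}\,f_ig_{i+\beta}^\top,\qquad1\le\alpha\le m_1,\quad1\le\beta\le m_2.$$
Matrices with different $\beta$ are orthogonal. The Gram determinant of the $W_{\alpha\beta}$ is thus $(t_1t_2)^{-m_1m_2}(\det S)^{2m_2}$.

Complete the list with the unit witnesses $e_i\mathbf 1^\top/r_2$ for $i\le r_1$ and $\mathbf 1e_l^\top/r_1$ for $l\le m_2$. Their span contains $\mathbf 1\mathbf 1^\top$ and is orthogonal to every $W_{\alpha\beta}$. Their Gram determinant is $r_2^{-r_1-1}r_1^{-m_2}$. Consequently
$$|\det A|^{2/(m_1m_2)}=\big(r_2^{-r_1-1}r_1^{-m_2}\big)^{1/(m_1m_2)}\,\frac{|\det S|^{2/m_1}}{t_1t_2}=(1-o(1))\frac{\kappa_1\kappa_2}{r_2},$$
uniformly in $r_2\ge r_1$ as $r_1\to\infty$. The right side exceeds one for large $r_1$. ∎

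## 10. Conclusion and Future Directions

The scatter needed by a Kronecker product is governed by the product of the ratios $\kappa_j$. For two factors the critical value is $\kappa^*$, and to first order the same value governs minimum-volume recovery from the unfolding.

Two parts of the two-factor question are not fully decided here. One is the boundary $\kappa_1\kappa_2=\kappa^*$. The other is the window in which $1<\min(q_1,q_2)<300$ and $\kappa_1\kappa_2$ lies below $\kappa^*$ by a relative amount less than $10^8/m$. Because the constants are large, only Theorems 1 and 2 are informative at moderate ranks. We conjecture that $\kappa_1\kappa_2<\kappa^*$ is always sufficient.

The sharp constant for a fixed number $k\ge3$ of factors is also open. Finally, the matrices in our counterexamples may have exponentially many rows. It would be useful to know whether factors with few rows obey a more favorable threshold.
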